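# The Regularization Path of Personalized Federated Learning with Latent Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

The *CGPFL* framework of Tang, Guo and Guo divides $N$ clients into $K$ latent contexts and pulls each personalized model toward the model of its context with strength $\lambda$. The contexts are meant to describe the data. However, they are defined by an objective that contains $\lambda$. In this paper, we ask how many times the globally optimal contexts can switch as $\lambda$ ranges over $(0,\infty)$. For quadratic losses with $K=2$ and dimension $d=3N$, we show that *every* bipartition of the clients can be the unique optimum for some $\lambda$, even with one common Hessian arbitrarily close to the identity. For quadratic losses of unrestricted curvature, the worst case is $N^{\Theta(\log K)}$ when $d=1$ and $2\le K\le N^{1/3}$. When $d=2$ and $K$ is free, it is exponential in $N$ up to logarithmic factors in the exponent. We then prove that noise removes this behavior. For smooth, strongly convex losses with condition number $\kappa$, translated by Gaussian noise of level $\sigma$, the expected number of switches is at most $\mathrm{poly}(N,d,\kappa)\,(1+S_0/\sigma)^{1/2}$, where $S_0^2$ is the $K$-means cost of the unperturbed local optima. No bound of this form holds with an exponent below $1/2$.

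## 1 Introduction

Personalized federated learning (PFL) trains one model per client while sharing information among clients. A common way to share it is to penalize the distance from each personalized model to a global model [Dinh *et al.*, 2020]. Tang *et al.* [2022] replace the global model by $K$ context-level models. In their framework, *CGPFL*, the penalty is the $K$-means cost of the personalized models, with a weight $\lambda$. The optimal clusters are interpreted as the latent contexts of the federation.

This interpretation suggests that the data determine *who* collaborates, while $\lambda$ determines *how strongly*. That is exactly true if every loss is the same multiple of a squared distance. Otherwise, $\lambda$ also changes the weight given to each client and to each parameter direction, so it may change the contexts. The experiments of Tang *et al.* [2022, Table 2] give a reason to look at this effect: the reported accuracy is unimodal in $\lambda$ with one global model, but rises and falls repeatedly with two.

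In this paper, we study the *switching number* $M$, which counts the changes of the optimal contexts along the whole range of $\lambda$. It measures how many times the contexts must be revised to stay optimal while $\lambda$ is tuned. All our results concern global optima of the objective, not the iterates of a training algorithm.

Our contributions are the following:

- We construct a quadratic federation in dimension $3N$ whose path visits all $2^{N-1}-1$ bipartitions. Its clients share one Hessian, which can be arbitrarily close to the identity.
- We determine the worst case in low dimension for quadratic losses of unrestricted curvature. For $d=1$ and $2\le K\le N^{1/3}$, it is $N^{\Theta(\log K)}$. For every fixed $d\ge2$, with $K$ free, its logarithm is $N$ up to logarithmic factors.
- We prove a polynomial bound under Gaussian noise for all smooth, strongly convex losses and all $K$ and $d$. The bound grows as $\sigma^{-1/2}$, and this exponent is optimal among bounds polynomial in $N$, $d$ and $\kappa$.

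## 2 Related Work

Clustered FL methods such as *IFCA* [Ghosh *et al.*, 2020] give all clients of a cluster the same model, which corresponds to $\lambda=\infty$. Penalties of $K$-means type also appear in multi-task learning [Jacob *et al.*, 2008]. We know of no earlier bounds on the regularization path of such a penalty. For $K$-means itself, Lloyd's method takes exponentially many steps in the worst case [Vattani, 2011] and polynomially many under noise [Arthur *et al.*, 2011]. However, those results count local search steps and do not control changes of the global optimum.

Convex regularization paths are better understood. They can be exponentially long for support vector machines [Gärtner *et al.*, 2012] and the Lasso [Mairal and Yu, 2012]. For a Lasso with a perturbed design, Li and Singer [2018] obtain noise dependence $\sigma^{-6}$, and Sharma [2026] obtains $\sigma^{-2}$ up to a logarithm. Nikolova *et al.* [2006] give smoothed bounds for parametric linear objectives. Bach and Huiberts [2025] reach $\sigma^{-1/2}$ for the simplex method by balancing edge lengths against angles, following Huiberts *et al.* [2023]. These arguments use piecewise linear structure, which our problem lacks. We also balance two quantities. One of them is a softened form of the search degrees of freedom of Tibshirani [2015], which we control by Stein's identity [Stein, 1981].

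Closest to our scalar result is the theory of parametric shortest paths, since one-dimensional $K$-means is a shortest path problem [Grønlund *et al.*, 2017]. The halving argument of Gusfield [1980] gives $n^{O(\log n)}$ breakpoints on $n$ vertices. Carstensen [1983] and Mulmuley and Shah [2001] give $n^{\Omega(\log n)}$, and Gajjar and Radhakrishnan [2019] extend this to planar graphs. Those constructions choose edge weights freely, whereas ours must arise from client losses. We adapt their recursion, drop its mirrored copy so that it doubles rather than triples in length, and realize it by a federation. The doubling is what yields the sharp exponent $\log_2K$ below.

## 3 Problem Formulation

We consider $N$ clients with losses $f_i:\mathbb R^d\to\mathbb R$ and a number of contexts $2\le K<N$.

**Assumption 1** (curvature) *Each $f_i$ is $\mu$-strongly convex and $L$-smooth, with $\kappa=L/\mu$. Its minimizer is $x_i$, and $f_i(x_i)=0$.*

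The last condition is only a normalization. With the weights adopted by Tang *et al.* [2022], the inner level of their bi-level problem is $K$-means. The whole problem is therefore equivalent to

$$\min_{\theta_1,\dots,\theta_N,\ \omega_1,\dots,\omega_K}\ \sum_{i=1}^N\Big\{f_i(\theta_i)+\frac\lambda2\min_k\|\theta_i-\omega_k\|^2\Big\}.$$

Let $F_i^\lambda(\omega)=\min_\theta\{f_i(\theta)+\frac\lambda2\|\theta-\omega\|^2\}$. A partition $P$ of the clients into $K$ nonempty contexts has value

$$V_P(\lambda)=\sum_{C\in P}\min_\omega\sum_{i\in C}F_i^\lambda(\omega),$$

and it is *optimal at $\lambda$* if it minimizes this value. Splitting a context never increases the value, so nothing is lost by requiring exactly $K$ contexts.

**Definition 1** (switching number) *The switching number $M$ is the supremum of all $J$ for which there are $0<\lambda_0<\dots<\lambda_J$ such that, for each $j\in\{1,\dots,J\}$, no partition is optimal at both $\lambda_{j-1}$ and $\lambda_j$.*

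This definition does not depend on how ties are broken. If $(0,\infty)$ can be cut into $B$ intervals, each with one partition optimal throughout, then $M\le B-1$.

We write $\tau=1/\lambda$ and $X=(x_1,\dots,x_N)\in\mathbb R^{Nd}$. We also write

$$S(X)^2=\min_{\omega_1,\dots,\omega_K}\sum_i\min_k\|x_i-\omega_k\|^2 .$$

As a distance to a fixed set, $S$ is $1$-Lipschitz in $X$.

A federation is *quadratic* if $f_i(\theta)=\frac12(\theta-x_i)^\top H_i(\theta-x_i)$ with $H_i\succ0$. In that case

$$F_i^\lambda(\omega)=\tfrac12(\omega-x_i)^\top(H_i^{-1}+\tau I)^{-1}(\omega-x_i).\tag{1}$$

When $\kappa=1$, changing $\lambda$ multiplies all values $V_P$ by the same factor, so $M=0$.

## 4 Analysis of Context Switching

In this section, we first determine how large $M$ can be and then bound it under noise.

### 4.1 Worst-Case Analysis

The invariance at $\kappa=1$ fails as badly as possible for every $\kappa>1$.

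**Theorem 4.1** (All bipartitions occur) Let $N\ge3$, $\kappa>1$, and let $\mathcal I\subset(0,\infty)$ be a nonempty open interval. There is a quadratic federation with $K=2$, $d=3N$ and one common Hessian with spectrum in $[1,\kappa]$, in which each of the $2^{N-1}-1$ partitions is the unique optimum at some $\lambda\in\mathcal I$.

**Remark 4.1** In this federation, a suitable $\lambda\in\mathcal I$ makes any chosen division of the clients into two groups appear as the latent contexts. Switches also affect the output. Under Assumption 1, two distinct partitions that are optimal at the same $\lambda$ give stacked personalized models at distance at least $\frac{\lambda}{\lambda+\mu}\cdot\frac{S(X)}{\kappa^{3/2}N}$. The theorem is proved in Appendix A.2 and this bound in Appendix B.2.

We next consider scalar models, for which $H_i$ is a number that we call the curvature of client $i$.

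**Theorem 4.2** (Scalar models) Consider quadratic federations with $d=1$.

- Every such federation satisfies $M+1\le(2N^4)^{\lceil\log_2K\rceil}$.
- If $K$ is fixed and there are at most $2K+1$ distinct curvatures, then $M\le N^{\lceil\log_2K\rceil+o(1)}$ as $N\to\infty$.
- If $N\ge2K^2$, some federation with at most $2K+1$ distinct curvatures satisfies
$$M+1\ge\lfloor N/K^2\rfloor^{\lfloor\log_2K\rfloor}.$$

**Remark 4.2** For $2\le K\le N^{1/3}$, the worst case is therefore $N^{\Theta(\log K)}$. The path can be superpolynomially long even though dynamic programming solves the problem at each $\lambda$ in polynomial time. If $K$ is a fixed power of two and there are at most $2K+1$ curvatures, the worst case is $N^{\log_2K+o(1)}$. Each doubling of $K$ then adds exactly one to the exponent. The proof is given in Appendix A.3.

A second model parameter already makes the path nearly exponential.

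**Theorem 4.3** (Two or more dimensions) Every quadratic federation satisfies $M\le NdK^{2N}$. Conversely, there is an absolute constant $c>0$ such that, for every $d\ge2$ and all large $N$, some $K$ and some quadratic federation give
$$M\ge2^{\,cN/(\log N\log\log N)}.$$

**Remark 4.3** Unlike Theorem 4.1, the lower bounds in Theorems 4.2 and 4.3 place no limit on $\kappa$. The proof of Theorem 4.3 is given in Appendix A.4.

### 4.2 Smoothed Analysis

The constructions above place the local optima very precisely, whereas optima estimated from data contain noise.

**Assumption 2** (noisy local optima) *The losses are $f_i(\theta)=\bar f_i(\theta-\xi_i)$, where the $\bar f_i$ are fixed and satisfy Assumption 1, and the $\xi_i\sim\mathcal N(0,\sigma^2I_d)$ are independent. We write $S_0$ for the value of $S$ at the minimizers of the $\bar f_i$.*

**Theorem 4.4** (Switching under noise) Under Assumptions 1 and 2, for all $2\le K<N$ and $\sigma>0$,
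$$\mathbb E[M^2]\le6\kappa^4(\kappa-1)N^2\Big(2Nd+\frac{S_0\sqrt{Nd}}{\sigma}\Big).$$

**Remark 4.4** The bound covers the entire range of $\lambda$, needs no separation between contexts, and vanishes at $\kappa=1$. In the proof, each switch is charged to two quantities: the curvature of the optimal value along the path, and its curvature in the data. The first is bounded deterministically and the second has expectation of order $1/\sigma$. The Cauchy–Schwarz inequality then gives $\mathbb E M$ of order $\sigma^{-1/2}$. The details are in Appendices B.1–B.3.

**Remark 4.5** Ordinary sampling noise is enough. Suppose each client fits a fixed-design linear model to $m$ observations with independent $\mathcal N(0,\varsigma^2)$ errors. Its loss is half the mean squared residual, with Hessian spectrum in $[\mu,L]$. Then $x_i$ is Gaussian around the true parameter, with covariance between $\sigma^2I$ and $\kappa\sigma^2I$, where $\sigma^2=\varsigma^2/(mL)$. Split off an independent $\mathcal N(0,\sigma^2I)$ part and condition on the remainder. If $S^\circ$ is the value of $S$ at the true parameters, then $\mathbb ES_0\le S^\circ+\sigma\sqrt{\kappa Nd}$. Hence
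$$\mathbb E[M^2]\le6\kappa^4(\kappa-1)N^2\big((2+\sqrt\kappa)Nd+S^\circ\sqrt{NdLm}/\varsigma\big).$$
The resulting bound on $\mathbb EM$ grows only as the fourth root of the sample size.

**Theorem 4.5** (Optimality of the exponent) There is an absolute constant $c>0$ with the following property. For every $N\ge4$, some quadratic federation with $K=2$, $d=3N$, $\kappa=2$ and $S_0\le\sqrt{6N}$ satisfies, under Assumption 2,
$$\Pr\big[M\ge2^{N-2}-1\big]\ge\tfrac34\qquad\text{whenever }\sigma\le cN^{-3}4^{-N}.$$

**Remark 4.6** At $\sigma=cN^{-3}4^{-N}$, a bound $\mathbb EM\le\mathrm{poly}(N,d,\kappa)(1+S_0/\sigma)^a$ would give $2^N\le\mathrm{poly}(N)\,4^{aN}$. This forces $a\ge1/2$. The proof is given in Appendix B.4.

## 5 Conclusion

In this paper, we have measured how the optimal contexts of *CGPFL* depend on the personalization weight. In the worst case they can run through every bipartition of the clients, and they can switch superpolynomially often even for scalar models. For smooth, strongly convex losses, Gaussian noise in the local optima gives a polynomial bound with the optimal noise exponent $1/2$. We have not determined the best powers of $N$, $d$ and $\kappa$ in that bound, or the low-dimensional worst case at bounded $\kappa$.

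## A Analysis of the Worst Case

### A.1 The Dual Form of the Values

Write $f_i(\theta)=f_i^0(\theta-x_i)$. The convex conjugate of $F_i^\lambda$ is $f_i^*+\frac\tau2\|\cdot\|^2$. Hence $F_i^\lambda$ is $(1/\mu+\tau)^{-1}$-strongly convex and $(1/L+\tau)^{-1}$-smooth, with minimum $0$ at $x_i$.

Let $\mathcal G_P$ be the space of all $G=(G_1,\dots,G_N)$ with $\sum_{i\in C}G_i=0$ for every $C\in P$. Fenchel duality gives

$$V_P=\max_{G\in\mathcal G_P}\Big\{-G\cdot X-\sum_i(f_i^0)^*(G_i)-\frac\tau2\|G\|^2\Big\}.\tag{2}$$

The maximizer is $G_i=\nabla F_i^\lambda(w_i)$, where $w_i$ is the optimal model, or *center*, of the context of client $i$.

**Lemma 1** *In a quadratic federation, $V_P-V_{P'}$ either vanishes identically in $\tau$ or has fewer than $2Nd$ zeros.*

*Proof:* In (2), diagonalize the restriction of the form $\sum_iG_i^\top H_i^{-1}G_i$ to $\mathcal G_P$ in an orthonormal basis. This writes $V_P$ as a sum of at most $Nd$ terms $c_j/(\nu_j+\tau)$ with $\nu_j>0$. The difference of two such sums has a numerator of degree below $2Nd$. ∎

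### A.2 Proof of Theorem 4.1

We perturb a regular simplex, as is done in hardness proofs for $2$-means [Dasgupta, 2008]. Choose distinct $\nu_1,\nu_2,\nu_3\in[1/\kappa,1]$ and set

$$H^{-1}=\mathrm{diag}(\nu_1I_N,\nu_2I_N,\nu_3I_N),\qquad q(\tau)=\prod_{j=1}^3(\nu_j+\tau).$$

Let $p(\tau)$ be a nonconstant affine function such that $p(\tau)\in(0,1)$ implies $1/\tau\in\mathcal I$. Let $a,e\in\mathbb R^N$ each have coordinate sum zero, so that their first $N-1$ coordinates can be chosen freely. Put $z(\tau)=a-p(\tau)e$.

The entries of $zz^\top$ have degree at most two in $\tau$. Partial fractions therefore give constant symmetric matrices $B_j$ with

$$\frac{zz^\top}{q(\tau)}=\sum_{j=1}^3\frac{B_j}{\nu_j+\tau}.$$

Take $\varepsilon>0$ with $\varepsilon\|B_j\|_{\mathrm{op}}\le1$ for all $j$. Choose the $j$-th blocks of $x_1,\dots,x_N$ to have Gram matrix $I-\varepsilon B_j$.

Let $\Pi_P$ be the orthogonal projection onto the span of the indicator vectors of the two contexts. By (1),

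$$2V_P=\sum_{j=1}^3\frac{\mathrm{tr}\,[(I-\Pi_P)(I-\varepsilon B_j)]}{\nu_j+\tau}=\mathrm{const}(\tau)+\frac{\varepsilon}{q(\tau)}\|\Pi_Pz\|^2.$$

Let $C$ be the context that does not contain client $N$. Since $z$ has coordinate sum zero,

$$2V_P=\mathrm{const}(\tau)+\frac{\varepsilon N}{q(\tau)\,|C|\,(N-|C|)}\Big(\sum_{i\in C}\big(a_i-p(\tau)e_i\big)\Big)^2.\tag{3}$$

For $i<N$, take $e_i=1$ and generic $a_i\in(0,1)$, so that different nonempty subsets have different means. When $p(\tau)$ is the mean of $a$ over $C$, the square in (3) vanishes for $C$ and for no other set. ∎

### A.3 Proof of Theorem 4.2

**Upper bounds.** We follow Gusfield's halving argument. By (1), the problem is weighted $K$-means on the line. Sort the clients by $x_i$. Some optimal partition consists of consecutive blocks: assign each client to its nearest optimal center, breaking ties to the left, and split blocks if necessary.

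Consider all consecutive ranges of clients and all feasible block counts $k\le2^h$. Let $B_h$ be the least number such that, in every such subproblem, the $\tau$-axis can be cut into $B_h$ intervals, each with a fixed optimal partition. Then $B_0=1$.

For $2\le k\le2^h$, a solution consists of a cut position, $\lfloor k/2\rfloor$ blocks to its left and $\lceil k/2\rceil$ blocks to its right. There are fewer than $N$ cut positions. Overlaying the breakpoints of their subproblems gives at most $2NB_{h-1}$ intervals. On each interval there are fewer than $N$ candidates, and by Lemma 1 their minimum has at most $N^3$ pieces. Thus $B_h\le2N^4B_{h-1}$, which proves the first claim.

For the second claim, note that twice the cost of a block is

$$\sum h_i^\tau x_i^2-\frac{(\sum h_i^\tau x_i)^2}{\sum h_i^\tau},\qquad h_i^\tau=\frac1{H_i^{-1}+\tau}.$$

With at most $2K+1$ curvatures, each $V_P$ is thus a rational function whose degree is bounded in terms of $K$. The optimum at level $h$ is the minimum of at most $2NB_{h-1}$ such functions. For fixed $r$, the minimum of $n$ continuous functions that pairwise agree at no more than $r$ points has at most $n^{1+o(1)}$ pieces [Sharir and Agarwal, 1995]. After removing duplicates, we get $B_h\le(2NB_{h-1})^{1+o(1)}$, and the claim follows. Gajjar and Radhakrishnan [2019] combine these two tools in the same way for polynomial edge weights.

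**Lower bound.** We first build a chain of integer variables whose minimizer reads off the digits of a parameter $p$. A *link* is a polynomial

$$ay^2+a'y'^2-2\gamma yy'+(u+vp)y+(u'+v'p)y',\qquad a,a',\gamma>0.$$

Fix integers $R\ge n\ge2$ and a finite set $\mathcal T$ of irrational numbers in $(0,1)$. Let $e_m(p)$ be the $m$-th base-$n$ digit of $p$. Let $\delta^0(p)$ be the empty sequence, and put $\delta^m=(\delta^{m-1},e_m,\delta^{m-1})$.

**Lemma 2** *Let $m\ge0$, $B\ge0$, $D\in\mathbb R$ and $\ell=2^m-1$. There is a sum $\Phi(b_0,\dots,b_\ell;p)$ of links, one for each pair $(b_{r-1},b_r)$, with the following property. Fix $p\in\mathcal T$ and an integer $b_0$ with $|b_0|\le B$. Among integer sequences starting at $b_0$ with increments in $[-R,R]$, the one with increments $\delta^m(p)$ is cheaper than every other by at least $1$. Its value is $D\lfloor n^mp\rfloor b_0+C(p)$, where $C(p)$ does not depend on $b_0$.*

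*Proof:* For $m=0$, take $\Phi=0$. For $m\ge1$, put

$$\ell'=2^{m-1}-1,\qquad j=\lfloor n^{m-1}p\rfloor,\qquad e=\lfloor n^mp\rfloor-nj=e_m(p).$$

We join a left chain ending at $y=b_{\ell'}$, a middle link, and a right chain starting at $y'=b_{\ell'+1}$. Both $|y|$ and $|y'|$ are at most $B'=B+(\ell'+1)R$.

With $z=y'-y$, the middle link is

$$cz^2-2cz\big(n^mp-\tfrac12\big)+Dyz.$$

Its quadratic part is $(c-D)y^2+cy'^2-(2c-D)yy'$, so it is a link whenever $c>|D|$. For the right chain, use the induction hypothesis with parameters $B'$ and $2cn$. After minimizing over that chain, these two parts total

$$c\big[z^2-2z\big(n^mp-nj-\tfrac12\big)\big]+Dyz+2cnjy,$$

up to a function of $p$. Since $p$ is irrational, $|n^mp-nj-\frac12-e|<\frac12$. For large $c$, the choice $z=e$ therefore wins by at least $1$, for all $|y|\le B'$ and $p\in\mathcal T$. What remains is $(De+2cnj)y$ plus a function of $p$.

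Put $\Lambda=1+2\ell'R\max_{p\in\mathcal T}|De+2cnj|$. For the left chain, take $\Lambda$ times the chain with parameters $B$ and $(D-2c)n/\Lambda$. A deviation in this chain costs at least $\Lambda$ and changes $y$ by at most $2\ell'R$, so it loses at least $1$ overall.

At the optimum, $y-b_0$ depends only on $p$. The coefficient of $b_0$ in the optimal value is therefore

$$(D-2c)nj+De+2cnj=D\lfloor n^mp\rfloor.\qquad∎$$

Now take $n=\lfloor N/K^2\rfloor$, $m=\lfloor\log_2K\rfloor$, $\ell=2^m-1$ and $R=n\ell$. Let $\mathcal T$ contain one irrational number from each interval $(jn^{-m},(j+1)n^{-m})$, $0\le j<n^m$. Lemma 2 with $b_0=0$ gives a function

$$\Phi(b;p)=\sum_{r=1}^\ell\big(a_rb_r^2+(u_r+v_rp)b_r\big)-2\sum_{k=1}^{\ell-1}\gamma_kb_kb_{k+1},\qquad a_r,\gamma_k>0.$$

For each $p\in\mathcal T$, it has a unique minimizer on $\{0,\dots,R\}^\ell$, and these $n^m$ minimizers are distinct.

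Rescale $\Phi$ so that all $\gamma_k\ge1$, and put $\gamma_k=1$ for the remaining $k\in\{0,\dots,K-1\}$. Define $\eta_0=0$, solve $-2(\eta_{r-1}+\eta_r)=v_r$ for $1\le r\le\ell$, and put $\eta_k=0$ for $k>\ell$. For a large constant $T$, let $o_k=-9\gamma_k\eta_k/(2T)$.

For small $\varepsilon>0$, the federation has the following clients.

- For each $0\le k<K$, a *heavy pair* lies at $2k+o_k$ and $2k-2o_k$, with inverse curvatures $\varepsilon(\frac32\gamma_k-1)$ and $\varepsilon(3\gamma_k-1)$.
- For each $1\le r\le\ell$, there are $R$ *light* clients of curvature $1$ at the points $2r-1+\varepsilon y_{r,j}$. The numbers $y_{r,1}<\dots<y_{r,R}$ are chosen below.
- All remaining clients are light and lie at $0$.

This is possible because $2K+n\ell^2\le nK^2\le N$, and it uses at most $2K+1$ curvatures.

We evaluate the federation at $\tau=\varepsilon(1+\varepsilon Tp)$ for $p\in\mathcal T$. Implied constants below are independent of $\varepsilon$. By (1), all light clients have the same weight $w=1+O(\varepsilon)$. Heavy pair $k$ has total weight $A_k=(1+O(\varepsilon))/(\varepsilon\gamma_k)$ and weighted mean

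$$c_k=2k-\frac{o_k\varepsilon Tp}{\frac92\gamma_k+2\varepsilon Tp}=2k+\varepsilon\eta_kp+O(\varepsilon^2).$$

Once $T$ is large, a context that meets two heavy pairs costs at least $c'/\varepsilon$, with $c'>0$ independent of $T$. Keeping each pair in its own context costs at most a fixed multiple of $\max_ko_k^2/\varepsilon$, plus $O(1)$. Fix $T$ large. For small $\varepsilon$, every optimal partition then has exactly one heavy pair in each context.

Up to a term common to all such partitions, context $k$ contributes

$$w\sum_i(x_i-c_k)^2-\frac{\big(w\sum_i(x_i-c_k)\big)^2}{A_k+wn_k}$$

to $2V_P$, where the sums run over its $n_k$ light clients. The second term is $O(\varepsilon)$. Hence, in an optimal partition, the clients at $0$ join pair $0$, and those near $2r-1$ join pair $r-1$ or pair $r$.

Let $\mathcal L_r$ be the set of indices $j$ that join pair $r-1$, and let $b_r=|\mathcal L_r|$. Expanding to first order gives $2V_P=\mathrm{const}+\varepsilon\Psi+O(\varepsilon^2)$, where

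$$\begin{aligned}\Psi={}&\sum_{r=1}^\ell\Big(4\sum_{j\in\mathcal L_r}y_{r,j}-2(\eta_{r-1}+\eta_r)p\,b_r\Big)\\&-\gamma_0b_1^2-\sum_{k=1}^{\ell-1}\gamma_k(b_k+b_{k+1}-R)^2-\gamma_\ell(b_\ell-R)^2.\end{aligned}$$

The cross terms and the terms containing $p$ already agree with those of $\Phi$. Choose the $y_{r,j}$ so that

$$4\sum_{j\le b}y_{r,j}=(a_r+\gamma_{r-1}+\gamma_r)b^2+u_r'b,$$

where $u_r'$ makes the remaining linear coefficient of $b_r$ in $\Psi$ equal to $u_r$. The quadratic coefficient is positive, so $y_{r,j}$ is strictly increasing in $j$.

For given $b$, the unique minimizer of $\Psi$ is then $\mathcal L_r=\{1,\dots,b_r\}$ for all $r$, with value $\Phi(b;p)$ plus a constant. For small $\varepsilon$, the $n^m$ values of $p$ therefore give $n^m$ distinct unique optima. ∎

### A.4 Proof of Theorem 4.3

There are at most $K^N$ partitions, so Lemma 1 gives at most $NdK^{2N}$ crossing points. This proves the upper bound. For the lower bound it suffices to take $d=2$, since further coordinates can be given the common loss $\frac12\|\cdot\|^2$.

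**A graph that squares an integer.** There is a Boolean circuit of fan-in at most two, with $s=O(n\log n\log\log n)$ gates, that computes $u^2$ from an $n$-bit integer $u$ [Schönhage and Strassen, 1971]. We count inputs as gates and take all input and output gates to be distinct.

We use the standard conflict graph of this circuit. Its vertex set $\mathcal V$ consists of the *states* of the gates. A state is a value for an input gate, or an assignment of incoming bits for any other gate. Two states are adjacent if they belong to the same gate, or if they belong to a gate and its predecessor and disagree on the connecting bit.

The graph has $O(s)$ vertices and edges. An independent set contains at most one state per gate, and those with one state for every gate correspond to the inputs $u$. Let $\alpha_v=2^j$ if $v$ sets output bit $j$ to one, and let $\beta_v=2^j$ if $v$ sets input bit $j$ to one. All other $\alpha_v$ and $\beta_v$ are zero. On the independent set for $u$, we have $\sum\alpha_v=u^2$ and $\sum\beta_v=u$.

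**The federation.** We encode edges by lines, in the spirit of Megiddo and Tamir [1982]. For each $v\in\mathcal V$, place a *triple* of clients at

$$z_v,\qquad z_v+(1+\varepsilon y_v,0),\qquad z_v+(2,0),\qquad\text{where }y_v=-\Lambda+\alpha_v-2^n\beta_v.$$

Their Hessian is $2I$ if $v$ is an input state and $I$ otherwise. By (1), their weight $w_v$ is $w_2=1/(\frac12+\tau)$ or $w_1=1/(1+\tau)$, respectively. The ratio $\rho=w_2/w_1$ takes every value in $(1,2)$.

For each edge $vv'$, add a client whose loss is half the squared distance to the line through $z_v$ and $z_{v'}$. Its envelope $F^\lambda$ is $w_1$ times that loss. We make these losses strongly convex at the end.

Choose the $z_v$ generically and so that the squared distance between different triples exceeds $2|\mathcal V|$. By genericity, among the points $z_{v''}+(t,0)$ with $t\in\{0,\frac12,\frac32,2\}$, the line of $vv'$ contains only $z_v$ and $z_{v'}$. Set $K=2|\mathcal V|$.

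**The optima at $\varepsilon=0$.** First ignore the edge clients, and measure cost by $2V_P$. With one, two or three contexts, a triple has minimum cost $2w_v$, $w_v/2$ or $0$. Giving each triple two contexts costs less than $|\mathcal V|w_1$ in total, while a context that meets two triples costs more than this.

Removing a context from a triple with two loses at least $3w_1/2$, and adding a third gains less than $w_1$. So every triple has exactly two contexts. It is either *open*, with centers $z_v$ and $z_v+(\frac32,0)$, or *closed*, with centers $z_v+(\frac12,0)$ and $z_v+(2,0)$.

The edge clients add nonnegative cost. They add nothing exactly when each joins the center $z_v$ of an open endpoint, which is possible, for example, when all triples are open. The optimal partitions are therefore exactly those of this form. Their sets of closed vertices are exactly the independent sets.

**The optima at small $\varepsilon>0$.** In these partitions, a closed triple costs $w_v(1+\varepsilon y_v)^2/2$ and an open one costs $w_v(1-\varepsilon y_v)^2/2$. Hence

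$$2V_P=\mathrm{const}+2\varepsilon\sum_{v\text{ closed}}w_vy_v.$$

For large $\Lambda$, a minimizer closes one state of every gate. The sum then equals $w_1(u^2-2^n\rho u)$ plus a constant.

For each integer $2^{n-1}<u_0<2^n$, choose $\lambda$ with $\rho=u_0/2^{n-1}$. The unique best input is then $u_0$. Take $\varepsilon$ so small that, at these finitely many values of $\lambda$, partitions that were not optimal at $\varepsilon=0$ remain so.

Finally, add $\frac\delta2\|\theta-z_v\|^2$ to each edge loss, where $v$ is one of its endpoints. As $\delta\downarrow0$, every $V_P$ decreases to its previous value, so all strict inequalities persist for small $\delta$. The optimal sets for different $u_0$ are disjoint, which gives $M\ge2^{n-1}-2$ with $O(n\log n\log\log n)$ clients. Repeating an edge client in the construction gives any larger $N$. ∎

## B Proof of the Smoothed Bounds

In Appendices B.1–B.3 we divide the losses and $\lambda$ by $\mu$, so that $\mu=1$ and $L=\kappa$. The shapes $f_i^0$ are fixed, and $X=X_0+\xi$ is the vector of perturbed minimizers. Since $K<N$, we have $S=S(X)>0$ almost surely.

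### B.1 The Value of a Fixed Partition

Put $t=\lambda/(1+\lambda)$ and $s=\sqrt t\in(0,1)$. Define

$$U_P(s,X)=V_P/t,\qquad U_*=\min_PU_P,\qquad g_P=\nabla_XU_P.$$

A dot denotes a derivative in $s$. By Appendix A.1, the function $\varphi_i=F_i^\lambda/t$ is $1$-strongly convex and $\kappa_t$-smooth, where

$$\kappa_t=\frac1{1-(1-1/\kappa)t}\le\kappa,\qquad\kappa_t-1\le(\kappa-1)t.$$

In particular,

$$S^2/2\le U_*\le\kappa S^2/2.\tag{4}$$

**Lemma 3** *The $i$-th block of $g_P$ is $-\nabla\varphi_i(w_i)$, where $w_i$ is the center of client $i$. The map $g_P$ is $\kappa$-Lipschitz in $X$, and $\|g_P\|^2\le2\kappa U_P$. The function $\dot U_P$ is locally Lipschitz in $s$, and*

$$0\le\dot U_P\le2(\kappa-1)U_P,\qquad\ddot U_P\le10\kappa(\kappa-1)U_P\quad\text{for almost every }s.$$

*Proof:* We drop the index $P$. The objective in (2) is strongly concave with modulus $1/\kappa+\tau=1/(t\kappa_t)$. Its maximizer $G$ is therefore $t\kappa_t$-Lipschitz in $X$. It is also locally Lipschitz in $\tau$, with $\|\partial_\tau G\|\le t\kappa_t\|G\|$ almost everywhere.

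The envelope theorem gives $\nabla_XV=-G$ and $\partial_\tau V=-\|G\|^2/2$. Since each $F_i^\lambda$ has minimum zero, strong convexity and smoothness give

$$2tV\le\|G\|^2\le2t\kappa_tV.$$

This proves the claims about $g=-G/t$.

Since $d\tau/dt=-1/t^2$, we have

$$\partial_tU=\frac{\|G\|^2}{2t^3}-\frac V{t^2}\in\Big[0,\frac{\kappa_t-1}{t}U\Big]\subset[0,(\kappa-1)U].$$

Moreover, $\partial_t\|G\|^2\le2\kappa_t\|G\|^2/t$. Differentiating again gives

$$\partial_t^2U=\frac{\partial_t\|G\|^2}{2t^3}-\frac{2\|G\|^2}{t^4}+\frac{2V}{t^3}\le\frac{(\kappa_t-1)\|G\|^2}{t^4}\le\frac{2\kappa(\kappa-1)U}{t}.$$

The lemma follows from $\dot U=2s\,\partial_tU$ and $\ddot U=2\,\partial_tU+4t\,\partial_t^2U$. ∎

### B.2 Separation of Nearly Optimal Partitions

Call a partition *good* at $(s,X)$ if $U_P\le(1+\frac1{2N})U_*$.

**Lemma 4** *If $P\ne P'$ are both good, then $\|g_P-g_{P'}\|^2\ge S^2/(\kappa N^2)$.*

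*Proof:* Take two contexts of $P'$, with sizes $n_1,n_2$ and centers at distance $\Delta$. Move both centers to their size-weighted mean. Each center minimized the sum of the $\varphi_i$ over its context, so the total cost rises by at most

$$\frac\kappa2\cdot\frac{n_1n_2}{n_1+n_2}\Delta^2\le\frac{\kappa N\Delta^2}8.$$

Now place the freed center at the minimizer of the client with the largest cost. This removes at least a fraction $1/N$ of the total cost and uses at most $K$ centers. Hence

$$\Big(1+\frac1N\Big)U_*\le\frac{U_*}{1-1/N}\le\Big(1+\frac1{2N}\Big)U_*+\frac{\kappa N\Delta^2}8.$$

By (4), $\Delta^2\ge2S^2/(\kappa N^2)$.

The partitions are distinct and have equally many parts, so $P$ does not refine $P'$. Some clients $i,j$ are thus together in $P$ and apart in $P'$. Their centers satisfy $w_i=w_j$, and so

$$\|w_i-w_i'\|^2+\|w_j-w_j'\|^2\ge\tfrac12\|w_i'-w_j'\|^2\ge\frac{S^2}{\kappa N^2}.$$

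Strong convexity gives $\|\nabla\varphi_i(w)-\nabla\varphi_i(w')\|\ge\|w-w'\|$, and Lemma 3 completes the proof. ∎

The personalized models satisfy $\nabla f_i(\theta_i)=G_i$. Those of $P$ and $P'$ are therefore at distance at least $t\|g_P-g_{P'}\|/\kappa$, which proves the bound in Remark 4.1.

### B.3 Proof of Theorem 4.4

We replace the optimal partition by the Gibbs distribution $\pi_P\propto e^{-\beta U_P}$, and let $\beta\to\infty$ through the integers. Write $\langle\cdot\rangle$ for the average under $\pi$, and define

$$A_\beta=\beta\big\langle(\dot U-\langle\dot U\rangle)^2\big\rangle,\qquad D_\beta=\beta\big\langle\|g-\langle g\rangle\|^2\big\rangle.$$

Differentiating the weights gives, almost everywhere,

$$\dot\pi_P=-\beta\pi_P(\dot U_P-\langle\dot U\rangle),\qquad\partial_s\langle\dot U\rangle=\langle\ddot U\rangle-A_\beta,\qquad\mathrm{div}_X\langle g\rangle=\langle\mathrm{div}_Xg\rangle-D_\beta.\tag{5}$$

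The entropy of $\pi$ is at most $N\log K$. By (4),

$$\langle U\rangle\le U_*+\frac{N\log K}\beta\le\frac{\kappa S^2}2+\frac{N\log K}\beta=:\bar U_\beta.$$

**Curvature along the path.** Integrate the second identity in (5) over a compact subinterval of $(0,1)$. By Lemma 3, $\langle\ddot U\rangle$ contributes at most $10\kappa(\kappa-1)\bar U_\beta$, and the boundary terms contribute at most $2(\kappa-1)\bar U_\beta$. Letting the subinterval grow gives

$$\int_0^1A_\beta\,ds\le12\kappa(\kappa-1)\bar U_\beta=6\kappa^2(\kappa-1)S^2+o(1).\tag{6}$$

**Curvature in the data.** For fixed $s$ and $\beta$, the field $\langle g\rangle$ is locally Lipschitz in $X$. Both it and its derivative grow at most polynomially. Stein's identity therefore gives

$$\mathbb E\,\mathrm{div}_X\langle g\rangle=\sigma^{-2}\,\mathbb E[\xi\cdot\langle g\rangle].$$

Lemma 3 gives $\mathrm{div}_Xg_P\le\kappa Nd$ and $\|\langle g\rangle\|^2\le2\kappa\bar U_\beta$. By (5) and the Cauchy–Schwarz inequality,

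$$\mathbb ED_\beta\le\kappa Nd+\frac{\sqrt{Nd}}\sigma\big(2\kappa\,\mathbb E\bar U_\beta\big)^{1/2}.$$

This holds for every $s$. Since $S$ is $1$-Lipschitz, $(\mathbb ES^2)^{1/2}\le S_0+\sigma\sqrt{Nd}$. Hence

$$\limsup_{\beta\to\infty}\ \mathbb E\int_0^1D_\beta\,ds\le\kappa\Big(2Nd+\frac{S_0\sqrt{Nd}}\sigma\Big).\tag{7}$$

**Counting the switches.** Fix $X$ with $S>0$, and let $s_0<\dots<s_J$ correspond to a sequence as in Definition 1. As $\beta\to\infty$, the distribution $\pi(s_j)$ concentrates on the optimal partitions at $s_j$. Consecutive optimal sets are disjoint, so $\|\pi(s_j)-\pi(s_{j-1})\|_1\to2$. Therefore

$$2J\le\liminf_{\beta\to\infty}\int_0^1\|\dot\pi\|_1\,ds.\tag{8}$$

Draw $P$ and $P'$ independently from $\pi$. The difference $\dot U_P-\dot U_{P'}$ vanishes when $P=P'$. By (5), Jensen's inequality and Cauchy–Schwarz,

$$\|\dot\pi\|_1\le\beta\,\mathbb E_{\pi\otimes\pi}|\dot U_P-\dot U_{P'}|\le(2A_\beta)^{1/2}\big(\beta\Pr\nolimits_{\pi\otimes\pi}[P\ne P']\big)^{1/2}.$$

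By (4), a partition that is not good has weight at most $e^{-\beta S^2/(4N)}$. For good partitions we use Lemma 4 and Markov's inequality. Together these give

$$\beta\Pr\nolimits_{\pi\otimes\pi}[P\ne P']\le\frac{2\kappa N^2}{S^2}D_\beta+2\beta K^Ne^{-\beta S^2/(4N)}.$$

The last term tends to zero uniformly in $s$. Insert these two bounds into (8), apply Cauchy–Schwarz in $s$, and use (6). The factors $S^2$ cancel, leaving

$$J^2\le6\kappa^3(\kappa-1)N^2\,\liminf_{\beta\to\infty}\int_0^1D_\beta\,ds.$$

The right side does not depend on the chosen sequence, so it also bounds $M^2$. The function $M$ is measurable because each set $\{X:M\ge J\}$ is open. Fatou's lemma and (7) now give the theorem. ∎

### B.4 Proof of Theorem 4.5

Use the construction of Appendix A.2 with $(\nu_1,\nu_2,\nu_3)=(\frac12,\frac34,1)$ and $p(\tau)=\tau-1$. Take

$$e_1=1,\quad a_1=0,\qquad e_i=0,\quad a_i=2^{1-i}\quad(2\le i\le N-1).$$

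The norms of $a$ and $e$ are bounded by an absolute constant, so $\varepsilon$ can be an absolute constant. Each of the three Gram matrices has trace at most $2N$. Hence the unperturbed minimizers $X_0$ satisfy $S_0\le\|X_0\|\le\sqrt{6N}$.

Consider $p=j2^{2-N}$ with $0\le j<2^{N-2}$. The sum in (3) is an integer multiple of $2^{2-N}$. It vanishes for exactly one nonempty $C\subseteq\{1,\dots,N-1\}$, namely the set consisting of client $1$ and the clients given by the binary digits of $p$. These $2^{N-2}$ parameter values thus have distinct unique optima. By (3), each wins by at least $c_14^{-N}/N$, where $c_1>0$ is absolute.

For fixed $P$ and $\lambda$, the value $V_P$ is a positive semidefinite quadratic form in $X$. Placing all centers at the origin shows that $V_P(X)\le\|X\|^2$. Therefore, simultaneously for all $P$ and $\lambda$,

$$|V_P(X_0+\xi)-V_P(X_0)|\le\|\xi\|\big(2\sqrt{6N}+\|\xi\|\big).$$

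By Markov's inequality, $\|\xi\|^2\le12N^2\sigma^2$ with probability at least $3/4$. If $\sigma\le cN^{-3}4^{-N}$ with $c$ small enough, then on this event every value changes by less than half the winning margin. All $2^{N-2}$ unique optima survive, so $M\ge2^{N-2}-1$. ∎
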